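\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\io}{\textrm{io-}}
\DeclareMathOperator{\cell}{cell}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\nxt}{next}
\DeclareMathOperator{\key}{key}
\DeclareMathOperator{\link}{link}
\DeclareMathOperator{\bit}{bit}
\DeclareMathOperator{\child}{child}

\begin{document}

\title{Loveland Sets and the Exchange of Time for Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A language has short advice when its characteristic words have small Loveland
complexity, that is, when a short program produces any requested bit of them.
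Advice complexity classes grow with the advice length and with the running
time. We ask how many bits of advice a polynomial increase in time can make
up for.

For polynomially bounded advice lengths $f$ and $g$, we prove the following.
\begin{enumerate}
\item If $g(n)\leq f(n)+O(\sqrt{n\log n})$, then for every $k$ some language
of $P/f$ differs from each language of $DTIME(n^{k})/g$ at all large lengths.
No hardness assumption is needed.
\item This separation at all large lengths holds for every $k$ and relative
to every oracle if and only if
$g(n)\leq\max\{n+O(\log n),\,f(n)+O(\sqrt{n\log n})\}$.
\end{enumerate}
\end{abstract}

\section{Introduction}

In the model of \citet{KL80}, a machine receives with its input of length $n$
an advice word that depends only on $n$. The advice is a program for the
characteristic word of the language, of the kind introduced by
\citet{Lov69}: it need not print the $2^{n}$ bits, only the one that is
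requested.

\citet{Hug10} made this correspondence precise under resource bounds and
derived two hierarchies from it. In the first (his Theorem~3, see also
\citealp{HM94}), one class has slightly more advice than the other, and no
amount of time makes up for the difference. In the second (his Theorem~5), a
class with constant advice defeats $f(n)$ bits of advice by exhaustive
search, which multiplies the time by more than $2^{f(n)}$. The same
exponential factor occurs for Kolmogorov sets in the thesis of \citet{Lon86},
and \citet{Tal11} investigated whether it is needed there.

\citet{VW23} improved on exhaustive search by spreading it over the $2^{n}$
inputs. In polynomial time their method gives
$P\nsubseteq DTIME(n^{k})/(n+O(\log n))$, and their hierarchy is nearly
optimal relative to oracles. Replacing $n+O(\log n)$ by $n^{2}$ would show
that $P$ does not have linear-size circuits. That statement is open, and it
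is false relative to an oracle \citep{Wil85}.

These results leave aside the case where both classes have long advice and
the slower one has less of it. For which $d(n)$ can one prove
\[
P/n^{2}\nsubseteq DTIME(n^{10})/(n^{2}+d(n))\enskip?
\]
We know of no published answer, even for $d(n)=1$. One might expect the limit
to be $O(\log n)$, the number of bits whose values can be enumerated in
polynomial time. We show that for relativizing proofs it is of order
$\sqrt{n\log n}$. Let $f$ and $g$ be polynomially bounded.
\begin{enumerate}
\item If $g(n)\leq f(n)+O(\sqrt{n\log n})$, then for every $k$ some language
of $P/f$ differs from each language of $DTIME(n^{k})/g$ at all large lengths
(Theorem~\ref{thm:hierarchy}).
\item Together with the bound of Vyas \& Williams, this describes exactly
when such a separation holds relative to all oracles
(Theorem~\ref{thm:exact}). In every other case, some oracle allows $P/f$ to be
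simulated in a fixed polynomial time with advice $g$ at infinitely many
lengths. The simulation works at all lengths if $f(n+1)\geq f(n)+n$ and
$(g(n)-f(n))/\sqrt{n\log n}\to\infty$ (Theorem~\ref{thm:oracle}).
\end{enumerate}

The square root arises as follows. Suppose that each of $2^{f}$ slow programs
has an equivalent among $2^{f+d}$ fast programs, and call these equivalents
genuine. A slow program can hand subtasks to a genuine program, which in
effect hands them on to others. A chain of $J$ genuine programs thus does the
work of $n^{\Theta(J)}$ steps. The name of a program is too long to be written
in the input, but each link of the chain can be named in $O(d)$ bits relative
to the previous one. A search among $2^{d}$ programs needs
$J\approx d/\log n$, and such a chain fits in the input when $d^{2}/\log n$
is at most of order $n$. The main difficulty is that the other fast programs
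are arbitrary and may imitate the genuine ones. We eliminate them in a
tournament.

One ingredient, Lemma~\ref{lem:stamp}, is a variant of known work on range
avoidance. It rests on the tree construction of \citet{Kor21}, as developed by
\citet{CHR24} and \citet{Li24}, and on its formulation as a linear order by
\citet{KP24}. Repeated use of a supposed speed-up is also a classical device
\citep{Coo73}. To our knowledge, the delegation along chains, the tournament
and the matching oracle are new.

\section{Loveland Sets, Advice Classes and Tables}

\subsection{Framework}

\paragraph{Loveland Sets.}

Let $\Sigma=\{0,1\}$. A word $x$ has length $l(x)$ and bits
$x[0],x[1],\dots$, and $\langle p,x\rangle=1^{l(p)}0px$. Logarithms are in base
$2$. The bits of a word of length $2^{n}$ are indexed by $\Sigma^{n}$. The
\emph{characteristic word} $L_{n}$ of a language $L$ has $L_{n}[x]=1$ iff
$x\in L$.

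Fix a universal machine $U$ that uses the simulation of \citet{HS66}. The
\emph{Loveland set} $KD_{n}[f,t]$ consists of the words $Y$ of length $2^{n}$
for which some program $p$ with $l(p)\leq f$ makes $U(\langle p,x\rangle)$
output $Y[x]$ within $t$ steps, for all $x\in\Sigma^{n}$. We do not bound
space.

\paragraph{Advice Complexity Classes.}

A language is in $DTIME(t)/f$ if there are a multitape machine and words
$w_{n}$ with $l(w_{n})\leq f(n)$ such that the machine, on input
$\langle w_{n},x\rangle$, decides every $x\in\Sigma^{n}$ in time $O(t(n))$.
Time is thus measured in the length of $x$, as suggested in the conclusion of
\citet{Hug10}. The class $P/f$ is the union over all polynomials $t$. We write
$L\in\io\mathcal{C}$ if some $L'\in\mathcal{C}$ has $L'_{n}=L_{n}$ for
infinitely many $n$.

As in Hugel's Connection Lemma, simulation by $U$ shows that for
$t(n)\geq n+g(n)$,
\begin{equation}
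L\in DTIME(t)/g\ \Longrightarrow\
L_{n}\in KD_{n}\bigl[g(n)+O(1),\,O(t(n)\log t(n))\bigr].\label{eq:connection}
\end{equation}

\paragraph{Tables.}

A \emph{table} $X$ is a list of words of length $2^{n}$, its \emph{rows}. Bit
$x$ of row $p$ is $X(p,x)$. If there are $2^{m}$ rows, they are named by the
words $p\in\Sigma^{m}$. A word of length $2^{n}$ is \emph{missing} if it equals
no row. Running all short programs for a bounded time gives a table whose
missing words lie outside a Loveland set. This is the point of view of
\citet{VW23}.

\paragraph{Small Bias.}

A random word $a\in\Sigma^{N}$ has \emph{bias} at most $\lambda$ if
$|\mathbb{E}\,\chi(a)|\leq\lambda$ for every non-trivial character $\chi$ of
the group $(\Sigma^{N},\oplus)$. By Parseval's identity and the
Cauchy--Schwarz inequality, all sets $Q,Q'\subseteq\Sigma^{N}$ then satisfy
\begin{equation}
\Bigl|\,\mathbb{E}\,|(Q\oplus a)\cap Q'|-2^{-N}|Q||Q'|\,\Bigr|
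\leq\lambda\sqrt{|Q||Q'|}.\label{eq:mixing}
\end{equation}
We use the powering construction of \citet{AGHP92}. Identify the field with
$2^{\ell}$ elements with the vector space $\Sigma^{\ell}$; such a
representation can be found deterministically in time polynomial in $\ell$
\citep{Sho90}. Let bit $b$ of $G(\alpha,\beta)\in\Sigma^{N}$ be the first bit
of $\alpha^{b}\beta$. For uniform $\alpha$ and $\beta$ this word has bias at
most $N2^{-\ell}$, because a non-zero polynomial of degree less than $N$ has
fewer than $N$ roots. Note that $G$ is additive in $\beta$.

\subsection{Stamp Lemma}

The following lemma will let a part of a table certify that it was computed
after another part.

\begin{lem}
\label{lem:stamp}Call the words of $\Sigma^{\mu}$ \emph{cells}, and let each
cell carry an arbitrary word of length $\mu^{2}+\mu+1$, its \emph{stamp}.
There are a total order $\prec$ on the cells and a map $\nxt$ such that
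\[
C'\text{ has stamp }\nxt(C)\ \Longrightarrow\ C\prec C'.
\]
Both are computable in time polynomial in $\mu$, by fixed algorithms with
oracle access to the stamps.
\end{lem}

\begin{proof}
We read stamps as binary trees that share subtrees, and update them by path
copying \citep{ST86}. Split the stamp of $C$ into a word
$\key(C)\in\Sigma^{\mu}$, cells $\link_{0}(C),\dots,\link_{\mu-1}(C)$, and a
bit $\bit(C)$. For $b<\mu$ and $e\in\Sigma$, put
\[
\child_{b}^{e}(C)=\begin{cases}
C & \text{if }\key(C)[b]=e,\\
\link_{b}(C) & \text{otherwise.}
\end{cases}
\]
Given $C$, follow the branch spelled by $C$ itself: let $C_{0}=C$ and
$C_{b+1}=\child_{b}^{C[b]}(C_{b})$. Put $\Delta(C)=\bit(C_{\mu})$.

For each word $\pi$ of length at most $\mu$ we define a total order $<_{\pi}$
on the cells.
\begin{itemize}
\item If $l(\pi)=\mu$, compare the pairs $(\bit(C)\oplus\Delta(\pi),C)$
lexicographically.
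\item If $l(\pi)=b<\mu$, compare the triples
$(\child_{b}^{0}(C),\child_{b}^{1}(C),C)$ lexicographically, using $<_{\pi0}$,
$<_{\pi1}$ and the usual order on the three components.
\end{itemize}
Let $\prec$ be the order attached to the empty word. Only the first component
in which two triples differ has to be compared. Each comparison therefore
makes at most one recursive call, and the time is polynomial.

The stamp $\nxt(C)$ has key $C$, links $\child_{b}^{1-C[b]}(C_{b})$ for
$b<\mu$, and bit $1-\Delta(C)$. Suppose that $C'$ carries it, and let $\pi_{b}$
be the prefix of $C$ of length $b$. We show by downward induction that
$C_{b}<_{\pi_{b}}C'$. For $b=\mu$, the two pairs begin with $0$ and $1$
respectively. For $b<\mu$, the cells $C_{b}$ and $C'$ have the same child in
direction $1-C[b]$, and their children in direction $C[b]$ are $C_{b+1}$ and
$C'$. The case $b=0$ is the claim.
\end{proof}

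\section{Exchange of Time for Advice}

We prove two propositions on tables and transfer each of them to advice
complexity classes. The first finds a missing word and yields the hierarchy.
The second limits every method of doing so and yields the oracle.

\subsection{Tournaments and Hierarchies}

\begin{prop}
\label{prop:missing}There are a constant $c\geq16$ and a deterministic oracle
algorithm $S$ with the following property. Let $n,J,\rho\geq1$ and $f\geq0$ be
integers, given to $S$ as parameters. Let $m=f+J\rho$, and assume
\[
m+n\leq2^{\rho}\qquad\text{and}\qquad cJ^{2}\rho\leq n.
\]
Let $X$ be a table with $2^{m}$ rows of length $2^{n}$. Then $S^{X}(w,x)$
outputs a bit within $2^{c\rho}$ steps for all $w\in\Sigma^{f}$ and
$x\in\Sigma^{n}$, and for some $w$ the word $S^{X}(w,\cdot)$ is missing from
$X$.
\end{prop}

The proof takes up sections \ref{sub:routes} to \ref{sub:elimination}.
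Throughout,
\[
K=2^{f},\qquad d=J\rho,\qquad r=2^{\rho},\qquad\eps=r^{-3}.
\]
The assumptions give $r\geq16$ and $J\leq r$.

\subsubsection{Levels and Routes.\label{sub:routes}}

Cut each row into blocks of $r^{3}$ bits, called \emph{cells}. A cell is named
by its row and by an \emph{address} of $n-3\rho$ bits, hence by
$\mu=m+n-3\rho\leq r$ bits in all. It has room for three fields: a \emph{tag}
of $f$ bits, a \emph{value} of $n$ bits, and a stamp. Lemma~\ref{lem:stamp}
orders the cells. We write $\tau(p)$ for the tag in the first cell of row $p$.

For $0\leq j\leq J$, let $d_{j}=d-j\rho$ and $I_{j}=\Sigma^{f+d_{j}}$. The
elements of $I_{j}$ are the \emph{indices of level} $j$; those of level $0$
are the rows. We often write an index as $(w,z)$, with $w\in\Sigma^{f}$ and
$z\in\Sigma^{d_{j}}$.

The generator $G$ with $\ell=10\rho$ gives a list $H_{j}$ of $r^{20}$ elements
of $I_{j}$ with bias at most $\eps^{3}$. Its entries are always named by
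their positions, in $20\rho$ bits.

Each level has three more objects. Each object is given by its own
\emph{seed} $(\alpha,\beta)$, a pair of elements of the field of size
$2^{d+10\rho}$. The properties below refer to a uniform seed.
\begin{itemize}
\item A map $h_{j}:I_{j}\to\Sigma^{d_{j}}$ under which two distinct indices
collide with probability at most $2\cdot2^{-d_{j}}$. Let $h_{j}(i)$ be the
first $d_{j}$ bits of $\beta\sum_{b}i[b]\alpha^{b}$.
\item A list $Z_{j}$ of $\eps^{-3}$ uniform and pairwise independent words of
$\Sigma^{d_{j}}$. Take the first $d_{j}$ bits of $\alpha+\beta\zeta$, for
$r^{9}$ fixed distinct field elements $\zeta$.
\item For $j<J$, a map $\gamma_{j}:\Sigma^{\rho}\to I_{j+1}$ such that
$\gamma_{j}(v)\oplus\gamma_{j}(v')$ has bias at most $\eps2^{-d}$ for
$v\neq v'$. View $v$ as a field element and put
$\gamma_{j}(v)=G(\alpha,\beta v)$.
\end{itemize}
The seeds will be chosen in the order $h_{0},Z_{0},\gamma_{0},h_{1},\dots$. Let
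$\xi_{j}$ be the list of the seeds up to and including that of $h_{j}$.

For $i\in I_{j+1}$ and $v\in\Sigma^{\rho}$, let $i\cdot v\in I_{j}$ be the word
$i\oplus\gamma_{j}(v)$ followed by $v$. The $r$ indices $i\cdot v$ form the
\emph{group} of $i$, and the groups partition $I_{j}$. By iteration, an index
$i\in I_{j}$ and a word $s\in\Sigma^{j\rho}$ determine a row $i\cdot s$.

There are two kinds of \emph{moves} from an index $i\in I_{j}$.
\begin{itemize}
\item If $j\geq1$, a \emph{descent} $v\in\Sigma^{\rho}$ leads to $i\cdot v$.
\item A \emph{jump} $(s,z,a)\in\Sigma^{j\rho}\times\Sigma^{d_{j}}\times H_{j}$
\emph{passes through} the row $p=i\cdot s$ and leads to
$(\tau(p),z)\oplus a\in I_{j}$. A jump is either \emph{marked} or
\emph{unmarked}.
\end{itemize}
A \emph{route} is a sequence of moves in which every unmarked jump comes
immediately after a descent. The empty route is $\emptyset$, and $\|\omega\|$
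is the number of marked jumps of a route $\omega$. A route has at most $J$
descents, hence at most $\|\omega\|+2J$ moves. Each move is written in
$O(J\rho)$ bits, however large $f$ is.

\subsubsection{Delegation.}

We shall define deterministic procedures $\Pi_{0},\dots,\Pi_{2J+1}$. Procedure
$\Pi_{k}$ runs at an index $i$ of level $j=\lfloor k/2\rfloor$, in time
$r^{O(1)}$, with access to $X$ and $\xi_{j}$. It returns a word of
$\Sigma^{j\rho}$ if $k$ is even, and a sequence of $k+1$ marked jumps of level
$j$ if $k$ is odd. In both cases the result has a fixed length $O(J^{2}\rho)$,
and every word of that length is a legal result.

A procedure may issue \emph{calls} $(\omega',k')$, which ask for the result of
$\Pi_{k'}$ at the end of the route $\omega'$ from $i$. Here and below, a route
paired with $k'$ ends at level $\lfloor k'/2\rfloor$. Whatever the answers are,
the calls of $\Pi_{k}$ will satisfy
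\begin{equation}
k'-\|\omega'\|<k.\label{eq:rank}
\end{equation}

A call is answered by a row through which the route has passed, as soon as
there are enough marks. Let $\omega$ be a route from $i$ with $\|\omega\|>k$.
Write $\omega=\omega_{1}u\omega_{2}$, where $u=(s,z,a)$ is a marked jump and
$\|\omega_{2}\|=k$. Let $j$ be the level of $u$. We define $\cell(i,\omega,k)$
as the cell whose row is the one through which $u$ passes, and whose address
encodes
\begin{equation}
(j,\ \xi_{j},\ z,\ a,\ \omega_{2},\ k).\label{eq:address}
\end{equation}
This tuple contains $O(J)$ seeds and moves, so it has a self-delimiting code of
$O(J^{2}\rho)$ bits. For $c$ large enough, the code fits in an address and each
result fits in a value field; both are padded with zeros.

Now define $\val(i,\omega,k)$ for a route $\omega$ from $i$.
\begin{itemize}
\item If $\|\omega\|>k$, it is read from the value field of
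$\cell(i,\omega,k)$. We call this a \emph{lookup}.
\item Otherwise it is the result of running $\Pi_{k}$ at the end of $\omega$,
each call $(\omega',k')$ being answered by $\val(i,\omega\omega',k')$.
\end{itemize}
The recursion ends because $k-\|\omega\|$ decreases, by \eqref{eq:rank}. If $i$
has level $j$, no seeds other than $\xi_{j}$ are involved.

The algorithm $S^{X}(w,x)$ computes the contents of the cell in which position
$x$ lies, and outputs the requested bit. Every cell gets the tag $w$. If the
address has the form \eqref{eq:address}, then $S$ uses the seeds written there
to compute
\[
\val\bigl((w,z)\oplus a,\ \omega_{2},\ k\bigr),
\]
and puts the result in the value field. Since $\|\omega_{2}\|=k$, this is a
single run of $\Pi_{k}$, all of whose calls are lookups. The stamp is
$\nxt(C)$, where $C$ is the greatest cell looked up, if there is one. All
remaining bits are zero. The time is $r^{O(1)}$, which is at most $2^{c\rho}$
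for $c$ large enough.

A row $p$ is \emph{genuine} if $X(p,\cdot)=S^{X}(\tau(p),\cdot)$. This notion
does not depend on a choice of seeds. By Lemma~\ref{lem:stamp}, a cell of a
genuine row is greater than every cell that $S$ looks up when computing it.

\begin{lem}
\label{lem:delegation}Let $\omega_{0}$ be a route from $i$ to $i'$ whose marked
jumps, if any, pass through genuine rows. Then
$\val(i,\omega_{0}\omega,k)=\val(i',\omega,k)$ for every route $\omega$ from
$i'$.
\end{lem}

\begin{proof}
We use induction on $k-\|\omega\|$, for all $i$ and $\omega_{0}$ at once. If
$\|\omega\|>k$, both sides look up the same cell. So let $\|\omega\|\leq k$.

Suppose that $\|\omega_{0}\omega\|>k$. The left side is then a lookup in the
row of some marked jump of $\omega_{0}$. Let $i''$ be the index to which this
jump leads, and let $\omega_{0}'$ be the rest of $\omega_{0}$. The row is
genuine, so the value found is $\val(i'',\omega_{0}'\omega,k)$, and
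$\|\omega_{0}'\omega\|=k$. Replacing $(i,\omega_{0})$ by $(i'',\omega_{0}')$, we
may therefore assume $\|\omega_{0}\omega\|\leq k$.

Both sides now run $\Pi_{k}$ at the same index. By \eqref{eq:rank} and the
induction hypothesis, their calls receive the same answers.
\end{proof}

\subsubsection{Champions and Scores.}

Procedure $\Pi_{0}$ returns the empty word. Given $\Pi_{2j}$, we define
$\Pi_{2j+1}$ and, if $j<J$, also $\Pi_{2j+2}$.

\paragraph{Procedure $\Pi_{k}$ for $k=2j+1$, at $i\in I_{j}$.}
\begin{enumerate}
\item Call $(\emptyset,2j)$, and let $s$ be the answer.
\item For each $a\in H_{j}$, let $u^{a}$ be the marked jump $(s,h_{j}(i),a)$ and
let $i^{a}$ be the index to which it leads. Call $(u^{a},k)$, and let
$\omega^{a}$ be the answer.
\item Take the first $a$ for which $\cell(i^{a},\omega^{a},k)$ is greatest, and
return the first $k+1$ moves of $u^{a}\omega^{a}$.
\end{enumerate}

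For $i\in I_{j}$, the \emph{champion} $p(i)$ is a row and the \emph{score}
$\sigma(i)$ is a cell. They are defined by
\[
p(i)=i\cdot\val(i,\emptyset,2j),\qquad
\sigma(i)=\cell\bigl(i,\ \val(i,\emptyset,2j+1),\ 2j+1\bigr).
\]
We also put
\[
\tau(i)=\tau(p(i)),\qquad y(i)=(\tau(i),h_{j}(i)),\qquad
\sigma^{+}(i)=\max_{a\in H_{j}}\sigma(i\oplus a).
\]
The index $i$ is \emph{consistent} if $\sigma(i)\succ\sigma^{+}(y(i))$. Its
\emph{grade} is the cell
\[
\min_{z\in Z_{j}}\sigma^{+}(\tau(i),z).
\]

\paragraph{Procedure $\Pi_{2j+2}$, at $i\in I_{j+1}$.}
\begin{enumerate}
\item For each descent $v$, call $(v,2j)$, and let $s_{v}$ be the answer.
\item For each $v$, call $(v,2j+1)$. Call also $(vu,2j+1)$ for every unmarked
jump $u=(s_{v},z,a)$ with $z\in Z_{j}\cup\{h_{j}(i\cdot v)\}$ and $a\in H_{j}$.
\item Treat the answer to each call $(\omega',k')$ as
$\val(i',\emptyset,k')$, where $i'$ is the end of $\omega'$. From these answers,
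compute which indices $i\cdot v$ are consistent, and their grades.
\item Among the consistent $i\cdot v$, take the first one of greatest grade,
or take $v=0^{\rho}$ if there is none. Return $vs_{v}$.
\end{enumerate}

These procedures satisfy \eqref{eq:rank} and the time bound. The calls of
$\Pi_{2j+2}$ contain no marked jump. So, by Lemma~\ref{lem:delegation}, step 3
is correct in the run that defines $\val(i,\emptyset,2j+2)$. Consequently,
\emph{if a group has a consistent member, then its index inherits the champion
of a consistent member of greatest grade}.

The dependence on the seeds will matter. The champions of level $j$ depend only
on the seeds before $h_{j}$, because every call of $\Pi_{2j}$ begins with a
descent. The scores of level $j$ depend only on $\xi_{j}$. The grades depend
only on $\xi_{j}$ and $Z_{j}$.

\begin{lem}
\label{lem:consistent}For any choice of seeds, an index whose champion is
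genuine is consistent.
\end{lem}

\begin{proof}
Let $i\in I_{j}$ and $k=2j+1$, and consider the run that defines
$\val(i,\emptyset,k)$. Each jump $u^{a}$ passes through the genuine row $p(i)$
and leads to $i^{a}=y(i)\oplus a$. Lemma~\ref{lem:delegation} gives
$\omega^{a}=\val(i^{a},\emptyset,k)$, so the cells compared in step 3 are the
scores $\sigma(i^{a})$. Fix the chosen $a$; then
$\sigma(i^{a})=\sigma^{+}(y(i))$. Write $\omega^{a}=u_{1}\dots u_{k+1}$.

For $0\leq b\leq k$, the value $\val(i^{a},u_{1}\dots u_{b},k)$ comes from a run
of $\Pi_{k}$. We claim that it begins with $u_{b+1}\dots u_{k+1}$. This holds
for $b=0$. If it holds for $b$, then by step 3 the run has issued the call
$(u_{b+1},k)$, and the answer begins with $u_{b+2}\dots u_{k+1}$. This is the
claim for $b+1$.

In particular, the run for $b=k$ issues the call $(u_{k+1},k)$, which is a
lookup of $\cell(i^{a},\omega^{a},k)=\sigma(i^{a})$. But this is the run that
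$S$ performs to compute
\[
\sigma(i)=\cell(i,\ u^{a}u_{1}\dots u_{k},\ k),
\]
a cell of the genuine row $p(i)$. Hence $\sigma(i)\succ\sigma(i^{a})$.
\end{proof}

\subsubsection{Elimination.\label{sub:elimination}}

Call a set $R\subseteq I_{j}$ \emph{genuine} if the champions of its elements
are genuine and the map $i\mapsto\tau(i)$ is injective on it. Such a set has at
most $K$ elements. The next lemma finds a threshold that few indices pass, and
that few elements of $R$ fail.

\begin{lem}
\label{lem:filter}Fix the seeds before $h_{j}$, and let $R\subseteq I_{j}$ be
genuine. One can choose the seeds of $h_{j}$ and $Z_{j}$, and a cell $\theta$,
so that the set $W$ of consistent indices of level $j$ with grade
$\succeq\theta$ satisfies
\[
|W|\leq5\eps|I_{j}|\qquad\text{and}\qquad|R\setminus W|\leq5\eps K.
\]
\end{lem}

\begin{proof}
Write $I=I_{j}$ and $D=2^{d_{j}}$, so that $|I|=KD$. The \emph{fibre} of $w$ is
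$\{w\}\times\Sigma^{d_{j}}$.

\emph{Choice of $h_{j}$.} The map $\tau$ on $I$ is already fixed. Put
\[
N_{w}=|\tau^{-1}(w)|,\qquad N_{w,z}=|y^{-1}(w,z)|,\qquad\nu_{w}=1+N_{w}/D.
\]
Then $\sum_{w}\nu_{w}=2K$. For a random seed,
\[
\mathbb{E}\sum_{z}N_{w,z}^{2}\leq N_{w}+2N_{w}^{2}/D\leq2N_{w}\nu_{w}.
\]
Fix a seed for which $\sum_{w,z}N_{w,z}^{2}/\nu_{w}\leq2|I|$. Let
$Q\subseteq I$ be any set with at most $\eps^{2}D$ elements in each fibre. The
Cauchy--Schwarz inequality gives
\begin{equation}
|y^{-1}(Q)|\leq\Bigl(2|I|\sum_{(w,z)\in Q}\nu_{w}\Bigr)^{1/2}
\leq\bigl(2|I|\cdot\eps^{2}D\cdot2K\bigr)^{1/2}=2\eps|I|.\label{eq:sparse}
\end{equation}
This holds for all such $Q$ at once, including those that depend on $h_{j}$.

\emph{Choice of $\theta$.} The scores are now fixed. Let $\theta$ be the
greatest cell such that $T=\{i:\sigma(i)\succeq\theta\}$ has at least $\eps|I|$
elements. Then fewer than $\eps|I|$ indices have a score $\succ\theta$. Let
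\[
B=\{i:\sigma^{+}(i)\prec\theta\}.
\]
For every $a\in H_{j}$, the set $B\oplus a$ is disjoint from $T$. So
\eqref{eq:mixing} gives $|B||T|\leq\eps^{6}|I|^{2}$, and hence
$|B|\leq\eps^{5}|I|$. Let $\beta_{w}$ be the density of $B$ in the fibre of
$w$; then $\sum_{w}\beta_{w}\leq\eps^{5}K$.

\emph{Choice of $Z_{j}$.} Take its seed at random. An index $i$ has grade
$\succeq\theta$ iff $(\tau(i),z)\notin B$ for all $z\in Z_{j}$. The elements of
$R$ are consistent by Lemma~\ref{lem:consistent}, and their tags are distinct.
Therefore
\[
\mathbb{E}\,|R\setminus W|\leq\sum_{w}\eps^{-3}\beta_{w}\leq\eps K.
\]
To bound $|W|$, we divide the indices into three classes.
\begin{itemize}
\item $y(i)\notin B$. If $i$ is consistent, then
$\sigma(i)\succ\sigma^{+}(y(i))\succeq\theta$. So this class contributes fewer
than $\eps|I|$ elements.
\item $y(i)\in B$ and $\beta_{\tau(i)}\leq\eps^{2}$. By \eqref{eq:sparse}, this
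class has at most $2\eps|I|$ elements.
\item $y(i)\in B$ and $\beta_{\tau(i)}>\eps^{2}$. By pairwise independence and
Chebyshev's inequality, $i$ has grade $\succeq\theta$ with probability at most
$\eps^{3}/\beta_{\tau(i)}\leq\eps$.
\end{itemize}
Thus $|W|/|I|+|R\setminus W|/K$ has expectation at most $5\eps$, and some seed
achieves this bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:missing}]
Suppose that every word $S^{X}(w,\cdot)$ is a row. Such a row is genuine and has
tag $w$, so there is a genuine set $R_{0}\subseteq I_{0}$ of size $K$. We choose
the seeds level by level and build genuine sets $R_{j}\subseteq I_{j}$ with
\[
|R_{j+1}|\geq|R_{j}|-11K/r^{2}.
\]

Let $j<J$, and apply Lemma~\ref{lem:filter} to $R=R_{j}$. Neither $R$ nor $W$
depends on $\gamma_{j}$. A \emph{clash} is a pair of distinct indices in the
same group, the first in $R$ and the second in $W$. For $v\in\Sigma^{\rho}$, put
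$R^{v}=\{i\in I_{j+1}:iv\in R\}$, where $iv$ is the concatenation, and define
$W^{v}$ in the same way. The indices $iv$ and $i'v'$ are in the same group iff
$i\oplus i'=\gamma_{j}(v)\oplus\gamma_{j}(v')$. By \eqref{eq:mixing}, the
expected number of clashes for a random seed of $\gamma_{j}$ is at most
\begin{align*}
\sum_{v\neq v'}\Bigl(\frac{|R^{v}||W^{v'}|}{|I_{j+1}|}
+\eps2^{-d}\sqrt{|R^{v}||W^{v'}|}\Bigr)
&\leq\frac{|R||W|}{|I_{j+1}|}+\eps2^{-d}r\sqrt{|R||W|}\\
&\leq5\eps rK+\eps rK.
\end{align*}
The last step uses $|R|\leq K$, $|W|\leq5\eps r|I_{j+1}|$ and $|W|\leq2^{d}K$.
Fix a seed with at most $6\eps rK$ clashes.

An element of $R\cap W$ that is the only element of $W$ in its group is the
unique consistent member of greatest grade. It therefore passes its champion on
to the index of the group. These indices form a genuine set $R_{j+1}$, and the
loss is at most $5\eps K+6\eps rK\leq11K/r^{2}$.

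Since $J\leq r$ and $r\geq16$, we obtain $|R_{J}|\geq(1-11/r)K>K/4$. But
$|I_{J}|=K$, so one more application of Lemma~\ref{lem:filter} gives
\[
|R_{J}|\leq|W|+|R_{J}\setminus W|\leq10\eps K<K/4,
\]
a contradiction.
\end{proof}

\subsubsection{Transfer to Loveland Sets and Advice Classes.}

\begin{prop}
\label{prop:loveland}There is a constant $c'$ such that the following holds.
Let $t(n)\geq n$ be time constructible, let $\rho(n)$ be an integer function
computable in time polynomial in $n$, and let $f(n)\geq0$ be any integer
function. Assume that $\log(f(n)+2n)\leq\rho(n)\leq n/c'$ for large $n$. Then
some language $L\in DTIME(2^{c'\rho}t)/f$ satisfies
\[
L_{n}\notin KD_{n}\Bigl[f(n)+\sqrt{n\rho(n)}/c',\ t(n)\Bigr]
\qquad\text{for all large }n.
\]
\end{prop}

\begin{proof}
Take $c'$ large compared with $c$. Put $J=\lfloor\sqrt{n/(c\rho)}\rfloor\geq1$
and $m=f+J\rho$. Then $\frac{1}{2}\sqrt{n\rho/c}\leq J\rho\leq n$. So the
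assumptions of Proposition~\ref{prop:missing} hold, and
$m-1\geq f+\sqrt{n\rho}/c'$ for large $n$.

Assign to each program $p$ of length less than $m$ the row $0^{m-1-l(p)}1p$. Its
entry at $x$ is the bit that $U(\langle p,x\rangle)$ outputs within $t(n)$ steps.
All entries not defined in this way are $0$. The resulting table $X$ contains
every word of $KD_{n}[m-1,t(n)]$.

Let $w_{n}\in\Sigma^{f(n)}$ be given by Proposition~\ref{prop:missing}, and put
$L_{n}=S^{X}(w_{n},\cdot)$. A machine with advice $w_{n}$ learns $f(n)$ from the
length of the advice. It then runs $S$ and answers each query by simulating $U$.
This takes time $O(2^{c'\rho}t)$.
\end{proof}

For polynomial time bounds we obtain the announced hierarchy.

\begin{thm}
\label{thm:hierarchy}Let $f$ be polynomially bounded, and let
$g(n)\leq f(n)+O(\sqrt{n\log n})$. Then for every $k$,
\[
P/f\nsubseteq\io DTIME(n^{k})/g\enskip.
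\]
The same holds relative to every oracle.
\end{thm}

\begin{proof}
Increase $k$ so that $n^{k}\geq n+g(n)$ for large $n$. Apply
Proposition~\ref{prop:loveland} with $t(n)=n^{k+1}$ and
$\rho(n)=\kappa\lceil\log n\rceil$. For a large enough constant $\kappa$, its
assumptions hold and $f(n)+\sqrt{n\rho(n)}/c'-g(n)$ tends to infinity. The
language $L$ obtained is in $P/f$.

If $L'\in DTIME(n^{k})/g$, then by \eqref{eq:connection} the word $L'_{n}$
belongs to the Loveland set of Proposition~\ref{prop:loveland} for all large
$n$. Hence $L'_{n}\neq L_{n}$. Since Proposition~\ref{prop:missing} holds for
every table, the argument is unchanged when $U$ has an oracle.
\end{proof}

\subsection{Placements and Oracles}

\subsubsection{Tables That Contain All Outputs.}

\begin{prop}
\label{prop:fixed}Let $n\geq1$ and $q\geq2$, and assume
\[
M\geq32\,q\,2^{n}\qquad\text{and}\qquad
M\geq64\,q^{2}\,2^{\sqrt{2n\log q}}\,K.
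\]
For each of $K$ programs $w$ and each $x\in\Sigma^{n}$, let $T_{w,x}$ be a
decision tree that reads at most $q$ entries of a table with $M$ rows of length
$2^{n}$, and outputs a bit. Then there is a table $X$ in which each of the $K$
words $(T_{w,x}(X))_{x\in\Sigma^{n}}$ is a row.
\end{prop}

\begin{proof}
A \emph{placement} is a set of pairs $(w,p)$ with distinct programs $w$ and
distinct rows $p$. The \emph{run} of $(w,x)$ under a placement evaluates
$T_{w,x}$ as follows. A query $(p,x')$ is answered by $0$ if $p$ is in no pair.
If the placement contains $(w',p)$, then the run \emph{meets} this pair and
obtains the answer by running $(w',x')$ recursively. If $w'$ is already on the
recursion stack, which includes $w$, the run instead stops, and we say that it
\emph{loops}.

It suffices to place all programs so that no run loops. Indeed, for each pair
$(w,p)$ we can then let $X(p,x)$ be the result of the run of $(w,x)$, and fill
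the other rows with zeros.

List the distinct pairs met by a run of $(w,x)$, in the order in which they are
first met. A \emph{trace} of $(w,x)$ is a non-empty prefix of such a list, for
some placement. Fix $(w,x)$ and the first $j-1$ pairs of a trace. Until it meets
its $j$th pair, the run coincides with the run under the placement formed by
these $j-1$ pairs alone. The latter has at most $j$ programs on its stack, so it
makes at most $q+\dots+q^{j}\leq2q^{j}$ queries. This bounds the number of
possible rows for the $j$th pair. Hence $(w,x)$ has at most
\begin{equation}
2^{j}q^{j(j+1)/2}\label{eq:traces}
\end{equation}
traces of length $j$ with a prescribed sequence of programs.

Let $s=\lceil\sqrt{2n/\log q}\,\rceil$. Give each program an independent uniform
row, and consider the following bad events:
\begin{enumerate}
\item for two distinct programs, that they get the same row;
\item for a trace of length $s$, that all its pairs are chosen;
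\item for a trace of some $(w,x)$ that has length at most $s$ and whose last
program is $w$, that all its pairs are chosen.
\end{enumerate}
If none occurs, we have a placement under which no run loops. To see this,
suppose that a run loops on the program $w$. The call of $w$ that is on the stack
is itself a run of some $(w,x)$, and it ends when it first meets the pair of $w$.
Its list of pairs gives an event of type 3 if it has length at most $s$.
Otherwise its first $s$ pairs give an event of type 2.

Define the \emph{weight} of an event involving $j$ programs as $2^{j}$ times its
probability. The Lov\'asz Local Lemma \citep[Lemma~5.1.1]{AS16} says that all
events can be avoided if there are numbers $x_{E}\in[0,1)$ with
$\Pr[E]\leq x_{E}\prod_{E'}(1-x_{E'})$, where $E'$ ranges over the other events
that share a program with $E$. We take the weights as these numbers. If the
events involving any one program have total weight at most $1/2$, then the
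product is at least $2^{-j}$ and the condition holds.

Put $\delta=4q^{(s+2)/2}K/M$. We have
\[
q^{s/2}\leq q^{1/2}\,2^{\sqrt{(n\log q)/2}}\qquad\text{and}\qquad
n/s\leq\sqrt{(n\log q)/2},
\]
so the second assumption gives $\delta\leq2^{-n/s}/16$. Now fix a program. At
most $jK^{j-1}$ sequences of $j$ programs contain it. Using \eqref{eq:traces},
we bound the weight of the events that involve it.
\begin{itemize}
\item Type 1 contributes at most $4K/M\leq\delta\leq1/16$.
\item For type 2 there are $K2^{n}$ choices of $(w,x)$. The contribution is at
most
\[
K2^{n}\cdot sK^{s-1}\cdot2^{s}q^{s(s+1)/2}\,(2/M)^{s}
\leq s\,2^{n}\delta^{s}\leq1/16.
\]
\item For type 3 the sequence of programs determines $w$. The contribution is at
most
\[
\sum_{j=1}^{s}2^{n}\cdot jK^{j-1}\cdot2^{j}q^{j(j+1)/2}\,(2/M)^{j}
\leq\frac{4q2^{n}}{M}\sum_{j\geq1}j\delta^{j-1}\leq1/4,
\]
by the first assumption and the identity $j(j+1)/2=1+(j-1)(j+2)/2$.
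\end{itemize}
The total is less than $1/2$.
\end{proof}

\begin{rem}
Let $f\geq n$ and $(f+2n)^{2c}\leq q\leq2^{n}$. Consider the largest $d$ such
that $2^{f}$ programs, with $q$ queries per output bit, can always produce a word
missing from a table with $2^{f+d}$ rows. Propositions \ref{prop:missing} and
\ref{prop:fixed} show that $d=\Theta(\sqrt{n\log q})$.

Loveland's convention matters here. If each program had $q$ queries for its whole
word, then $(q+1)2^{f}$ rows would defeat them all: run the programs on the zero
table and write their outputs in rows that none of them reads.
\end{rem}

\subsubsection{Optimality of the Hierarchy.}

\begin{thm}
\label{thm:oracle}Let $f$ and $g$ be polynomially bounded.
\begin{enumerate}
\item If $(g(n)-n)/\log n$ and $(g(n)-f(n))/\sqrt{n\log n}$ both tend to
infinity along some infinite set of lengths, then for some oracle $A$,
\[
P^{A}/f\subseteq\io DTIME^{A}(n+g)/g\enskip.
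\]
\item If $f(n+1)\geq f(n)+n$ for large $n$ and
$(g(n)-f(n))/\sqrt{n\log n}\to\infty$, then for some oracle $A$,
\[
P^{A}/f\subseteq DTIME^{A}(n+g)/g\enskip.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Let $\Lambda$ be the given set of lengths in case 1, and the set of all large
lengths in case 2. In either case both ratios tend to infinity along $\Lambda$.
Put $K(n)=n2^{f(n)+1}$ and $M(n)=2^{g(n)-1}$. Choose a non-decreasing integer
function $q(n)\geq n$ with $\log q(n)/\log n\to\infty$, growing so slowly that
Proposition~\ref{prop:fixed} applies for all large $n\in\Lambda$. Remove the
other lengths from $\Lambda$. We also need, for $n\in\Lambda$,
\begin{equation}
\sum_{n'\in\Lambda,\ n'<n}K(n')\,2^{n'}q(n')\leq M(n).\label{eq:room}
\end{equation}
In case 1 we obtain this by passing to a sparse infinite subset of $\Lambda$. In
case 2 we have $f(n')+n'\leq f(n)$, so the sum is at most
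$nK(n)q(n)\leq M(n)$.

Start with $A$ empty and treat the lengths $n\in\Lambda$ in increasing order. At
stage $n$, a program consists of one of the first $n$ oracle machines and an
advice word of length at most $f(n)$. It is run for $q(n)$ steps on each
$x\in\Sigma^{n}$, with output $0$ if it has not halted. At the end of the stage
we shall \emph{freeze} all words queried in these computations.

By \eqref{eq:room}, we can select $M(n)$ words $p\in\Sigma^{g(n)}$ such that no
word $\langle p,x\rangle$ with $x\in\Sigma^{n}$ is frozen yet. Regard the
membership bits of these words $\langle p,x\rangle$ as a table, and answer all
other queries by the current $A$. The computations of stage $n$ become decision
trees on this table. Fill in the table by Proposition~\ref{prop:fixed}, update
$A$ accordingly, and freeze the words that are now queried. Later stages change
neither this table nor these computations.

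Let $L\in P^{A}/f$. For all large $n\in\Lambda$, the word $L_{n}$ is computed by
a program of stage $n$, so it is some row $p_{n}$. With advice $p_{n}$, the
single query $\langle p_{n},x\rangle$ decides whether $x\in L$. In case 2 only
finitely many lengths remain, and they can be built into the machine.
\end{proof}

Theorems \ref{thm:hierarchy} and \ref{thm:oracle} combine into an exact
criterion.

\begin{thm}
\label{thm:exact}For polynomially bounded $f$ and $g$, the following are
equivalent:
\begin{enumerate}
\item $P^{A}/f\nsubseteq\io DTIME^{A}(n^{k})/g$ for every oracle $A$ and every
$k$;
\item for some constant $\kappa$ and all large $n$,
\[
g(n)\leq\max\bigl\{n+\kappa\log n,\ f(n)+\kappa\sqrt{n\log n}\bigr\}\enskip.
\]
\end{enumerate}
\end{thm}

\begin{proof}
If the second statement fails, then the hypothesis of
Theorem~\ref{thm:oracle}(1) holds, so the first statement fails too.

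Suppose that the second statement holds. We use advice of length exactly $f(n)$,
so that the machine can tell which of the two bounds, suitably rounded up, is
larger. If it is the second, the machine acts as in
Theorem~\ref{thm:hierarchy}.

Otherwise we argue as \citet{VW23} do. The table of all programs of length
$n+O(\log n)$, run for a fixed polynomial time, has $2^{n}n^{O(1)}$ rows. Cut the
positions into blocks of length $2^{\lceil\log n\rceil}$ and distribute the rows
evenly among the blocks. Each block receives polynomially many rows. On each
block, output the first pattern that none of its rows shows there. The resulting
word is missing, and each of its bits is computable in polynomial time. We
conclude by \eqref{eq:connection} as before.
\end{proof}

\section{Conclusion}

For polynomially bounded advice of length at least $n$, a polynomial increase in
time makes up for any constant multiple of $\sqrt{n\log n}$ bits, and no
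relativizing separation at all large lengths can do better. This amount does not
depend on the advice length. It depends on the input length, because the input is
where the chain of helpers is written.

Two questions remain. First, for slowly growing advice such as $f(n)=2n$, our
oracle gives a simulation only at infinitely many lengths. We do not know whether
a diagonalization across several lengths can gain more in that range. Second, we
have not tried to reduce the constant $c$ in Proposition~\ref{prop:missing}. It
would be interesting to know how much advice a slowdown smaller than the advice
length can make up for.

\end{document}
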